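# Total variation universality and its time horizon for asymmetric random recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two noisy discrete time networks of $N$ neurons with a Lipschitz sigmoid, one with general i.i.d. asymmetric couplings and one with gaussian couplings of the same mean and variance. The comparison bears on the joint law of all the neurons during $T$ steps, averaged over the disorder. Let the standardized couplings have a fixed law with finite moments, and let $k\ge3$ be the order of its first non-gaussian cumulant. Suppose that $k\ge4$ and that the mean-field equations for the mean and the variance converge to a linearly stable fixed point. We prove that the total variation distance tends to $0$ if $T\ll N^{1-2/k}$ and to $1$ if $T\gg N^{1-2/k}$. In between, the log-likelihood ratio has an explicit gaussian limit. Under the same stability condition, the horizon of a diluted gaussian network is $p\sqrt N$, provided the connection probability $p$ has a limit smaller than $1$ and exceeds $N^{-1/2+a}$ for some $a>0$. If $k=3$, the two laws are contiguous for fixed $T$ and separate as soon as $T\to\infty$.

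## 1. Introduction

Mean-field theory predicts that a large random neural network depends on the law of its couplings only through their mean and variance. This idea goes back to Amari [1] and was formulated as a mathematical problem by Geman and Hwang [10]. It underlies the studies of chaos by Sompolinsky *et al.* [16] in continuous time and by Cessac *et al.* [5, 6] in discrete time.

Ben Arous and Guionnet [3] obtained the mean-field limit of asymmetric spin glass dynamics with gaussian couplings. Moynot and Samuelides [15] treated discrete time neural networks and went beyond the gaussian case. They compared the averaged law $Q^N$ of the network with its gaussian counterpart $Q_0^N$. For bounded time, they showed that a moment of $dQ^N/dQ_0^N$ grows subexponentially in $N$, which is enough to transfer the law of large numbers.

Universality has since been proved for Langevin dynamics by Dembo, Lubetzky and Zeitouni [9] and by Dembo and Gheissari [8]. Arnese and Hu [2] bounded the Wasserstein distance between the averaged laws of $m$ spins by $C\sqrt{m/N}$. Touboul [17] treated nonlinear continuous time networks through a relative entropy comparison. In these works the time interval is fixed. For first order algorithms, the bounds of Han [12] allow a slowly growing number of steps.

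Moynot and Samuelides informally describe one of their estimates as a contiguity relation. We take this remark literally. Are $Q^N$ and $Q_0^N$ contiguous, or even asymptotically equal? If so, for how long must one record every neuron before any statistic can tell that the couplings are not gaussian?

We answer these questions for every fixed coupling law with finite moments. If the third cumulant is not zero, a recording of bounded length already carries information. If the first non-gaussian cumulant has order $k\ge4$, the recording must last $N^{1-2/k}$ steps, and we compute the limiting total variation distance on this scale. For the uniform and two-valued couplings of [15], the horizon is $\sqrt N$. For $k\geq4$ we assume that the mean and the variance given by the mean-field equations converge to a stable value. This does not require weak coupling: in a standard example it holds at every gain.

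The exponent has a simple explanation. After $T$ steps each coupling has been observed with a signal to noise ratio of order $T/N$. For a single variable, this gives a $\chi^2$ distance of order $(T/N)^k$ (see [7]), and there are $N^2$ couplings. Entropic central limit theorems for projections of an i.i.d. vector, such as [4], deal with directions that are independent of the vector. Here the directions are the states of the network, which are produced by the couplings themselves. Our estimate for arbitrary bounded adapted states (Lemma 3.1) only reaches the exponent $1-2/(k-1)$, that is $1/3$ for $k=4$. To reach the true horizon, we show that the unpredictable part of each new state is close to a vector with independent coordinates, and we exploit this through matrix martingales.

Section 2 describes the model and states the theorems. In section 3 we expand the density $dQ^N/dQ_0^N$. Section 4 studies the gaussian network over long times, and section 5 proves the limit theorems. The appendix checks the hypotheses on examples.

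## 2. The model and the main results

We use the model of [15], with a Lipschitz transfer function. Let $f$ be an increasing Lipschitz bijection from $\mathbb R$ onto $]0,1[$. For $1\le j\le N$ and $1\le t\le T$,

$$u_j(t)=\sum_{i=1}^N J_{ji}\,x_i(t-1)+\theta_j+B_j(t),\qquad x_j(t)=f(u_j(t)),\qquad J_{ji}=\frac{\bar J}{N}+\frac{J}{\sqrt N}\,w_{ji}.$$

The $x_j(0)$ have law $\mu_0$ on $]0,1[$, the $\theta_j$ have law $\mathcal N(\bar\theta,\tau^2)$, and the $B_j(t)$ have law $\mathcal N(0,\sigma^2)$. The $w_{ji}$ are copies of a centered variable $w$ of variance $1$, with cumulants $\kappa_d$. All these variables are independent. The parameters $\sigma>0$, $J>0$, $\tau\ge0$, $\bar J$, $\bar\theta$ are fixed, while $T$ may depend on $N$. The letter $h$ always denotes a standard normal variable.

Let $Q^N$ be the law of $(x_j(t))_{j\le N,\,0\le t\le T}$, and let $Q_0^N$ be this law when $w$ is gaussian. Testing $Q^N$ against $Q_0^N$ amounts to observing one run of one network whose couplings and thresholds are unknown.

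The mean-field equations for the mean and the variance of the potential ([15], Theorem 2.6) iterate the map

$$F(c,y)=\Big(\bar\theta+\bar J\,Ef(c+\sqrt y\,h),\ \ \sigma^2+\tau^2+J^2Ef^2(c+\sqrt y\,h)\Big),$$

starting from $\big(\bar\theta+\bar J\int x\,d\mu_0,\ \sigma^2+\tau^2+J^2\int x^2d\mu_0\big)$. Our stability condition is the following.

**(S)** *This orbit converges to a fixed point $(\mu,\nu)$ at which the Jacobian of $F$ has spectral radius smaller than $1$.*

For $0\le r\le\nu$, set $\Phi(r)=\tau^2+J^2E[f(U)f(U')]$, where $(U,U')$ is gaussian with means $\mu$, variances $\nu$ and covariance $r$. The Hermite expansion shows that $\Phi$ is increasing and convex. Since $\Phi(0)>0$ and $\Phi(\nu)=\nu-\sigma^2$, it has a unique fixed point $\Delta$, and $v=\nu-\Delta$ is at least $\sigma^2$. We define

$$\gamma(g)=\frac{J^2}{v}\operatorname{Var}f(g+\sqrt v\,h),\qquad \Gamma_r=E\big[\gamma(\mu+\sqrt\Delta\,h)^r\big]>0 .$$

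We say that **property $L(s)$** holds if, under $Q_0^N$,

$$\ln\frac{dQ^N}{dQ_0^N}\ \text{ converges in law to }\ \mathcal N(-s^2/2,\ s^2).$$

By Le Cam's first lemma, $Q^N$ and $Q_0^N$ are then mutually contiguous. Moreover,

$$\|Q^N-Q_0^N\|_{TV}=\int\Big(1-\frac{dQ^N}{dQ_0^N}\Big)_+dQ_0^N\ \longrightarrow\ P(|h|\le s/2).$$

**Theorem 2.1.** *Assume (S). Let the law of $w$ be independent of $N$, with all moments finite. Let $k$ be the smallest $d\ge3$ such that $\kappa_d\ne0$, and suppose that $k\ge4$. Let $T/N^{1-2/k}\to\lambda\in[0,\infty]$.*

*1) If $0<\lambda<\infty$, property $L(s)$ holds with*

$$s^2=\frac{\kappa_4^2}{24}\big(\Gamma_4\lambda^4+3\Gamma_2^2\lambda^2\big)\quad\text{if }k=4,\qquad\qquad s^2=\frac{\kappa_k^2}{k!}\,\Gamma_k\lambda^k\quad\text{if }k\ge5 .$$

*2) The distance $\|Q^N-Q_0^N\|_{TV}$ tends to $0$ if $\lambda=0$ and to $1$ if $\lambda=\infty$.*

Below the horizon, every event concerning the trajectory thus has asymptotically the same probability in the two networks.

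In the diluted network of [15], each $J_{ji}$ is the product of a Bernoulli variable of parameter $p$ and an independent gaussian variable. The latter is chosen so that the product has mean $\bar J/N$ and variance $J^2/N$. We allow $p$ to depend on $N$.

**Theorem 2.2.** *Assume (S), and consider the diluted network with $p\to p_\infty\in[0,1[$ and $p\ge N^{-1/2+a}$ for some $a>0$. Let $T/(p\sqrt N)\to\lambda\in[0,\infty]$. Then both conclusions of Theorem 2.1 hold, with*

$$s^2=\tfrac38(1-p_\infty)^2\big(p_\infty^2\Gamma_4\lambda^4+3\Gamma_2^2\lambda^2\big).$$

Skewed couplings behave differently. For fixed $T$, let $\bar x$ be the mean-field process of [15]. Let $\bar L$ be the lower triangular Cholesky factor of the covariance matrix of its potentials, and set $\chi=J\bar L^{-1}(\bar x(0),\dots,\bar x(T-1))^\top$.

**Theorem 2.3.** *Let the law of $w$ be independent of $N$, with all moments finite and $\kappa_3\ne0$. Condition (S) is not assumed. For fixed $T$, property $L(s_T)$ holds with*

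$$s_T^2=\frac{\kappa_3^2}{6}\sum_{t_1,t_2,t_3\le T}\big(E[\chi_{t_1}\chi_{t_2}\chi_{t_3}]\big)^2,$$

*and $\inf_T s_T^2/T>0$. If $T\to\infty$, then $\|Q^N-Q_0^N\|_{TV}\to1$.*

## 3. The density with respect to the gaussian network

**Definitions.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the euclidean, operator and Frobenius norms. The rows of a matrix $X$ are the vectors $X_t$, and its columns are the $Xe_i$. Powers of vectors and the product $\circ$ of matrices are taken entrywise. All coordinates of $\mathbf 1$ equal $1$. Constants $C$ do not depend on $N$.

We associate with a trajectory the vector $c\in\mathbb R^T$ and the $T\times N$ matrix $b$ given by

$$c(t)=\bar\theta+\frac{\bar J}N\sum_ix_i(t-1),\qquad b_{ti}=\frac{J}{\sqrt N}\,x_i(t-1).$$

We also set

$$\Sigma_0=\sigma^2I+\tau^2\mathbf 1\mathbf 1^\top,\qquad \Sigma=\Sigma_0+bb^\top=LL^\top,\qquad A=L^{-1}b,\qquad z_j=L^{-1}(u_j-c),$$

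where $L$ is lower triangular with positive diagonal. Finally,

$$\delta=T/N,\qquad \varepsilon=(\delta+1/T)^{1/2}.$$

Then $\|L^{-1}\|\le1/\sigma$ and $\|A\|\le1$, and the columns $a_i$ of $A$ satisfy $|a_i|^2\le J^2\delta/\sigma^2$.

Let $\phi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. Averaging the product of the transition densities over the rows of the coupling matrix and over the thresholds gives, as in section 4 of [15],

$$\frac{dQ^N}{dQ_0^N}=\prod_{j=1}^Nr_j,\qquad r_j=\frac{E_{\mathbf w}\,\phi_{\Sigma_0}(u_j-c-b\mathbf w)}{\phi_\Sigma(u_j-c)} . \tag{1}$$

Here $\mathbf w$ consists of $N$ independent copies of $w$, and the trajectory is held fixed in $E_{\mathbf w}$.

From now on we work under $Q_0^N$. Let $\mathcal F_t$ be generated by the trajectory up to time $t$. The number $c(t)$ and the $t$-th rows of $b$, $L$, $L^{-1}$ and $A$ are $\mathcal F_{t-1}$-measurable. Given $x(0)$, the potentials have density $\prod_j\phi_\Sigma(u_j-c)$. Hence the innovations $z_j(t)$ are i.i.d. standard normal, and those of time $t$ are independent of $\mathcal F_{t-1}$. A continuous time form of this representation is used in [2].

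The *critical regimes* are those of Theorems 2.1 and 2.2 with $0<\lambda<\infty$, where we put $k=4$ in the second case. In both, $\varepsilon$ is bounded by a negative power of $N$ for large $N$. Set $\beta_d=|\kappa_d|(N\delta^{d-1})^{1/2}$. We check in the appendix that, in the critical regimes and in Theorem 2.3 with $T$ fixed and $k=3$, there is a fixed $d_0\ge k$ such that

$$\beta_k\le\frac{C}{\varepsilon\sqrt N},\qquad \beta_d\le\frac C{\sqrt N}\quad(3\le d\le d_0,\ d\ne k),\qquad E|w|^{d_0+1}\delta^{(d_0+1)/2}\le\frac C{N^3}. \tag{2}$$

As $\varepsilon\ge\max(N^{-1/4},\sqrt\delta)$, it follows that

$$\beta_d\le CN^{-1/4},\qquad |\kappa_d|N\delta^{d/2}=\beta_d\sqrt T\le C\qquad(3\le d\le d_0). \tag{3}$$

### 3.1. Martingale preliminaries

We borrow a notation from random matrix theory. For deterministic $y$, we write $Y\prec y$ if $\|Y\|_{L^m}\le C_{m,a}N^ay$ for all $m\ge1$ and $a>0$, uniformly in the indices involved. Such bounds can be added, multiplied, and maximized over polynomially many indices.

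We use the following inequality, including its scalar case. Let $(\epsilon_l)$ be scalar martingale differences whose conditional moments of each order are bounded. Let $(H_l)$ be predictable matrices, polynomial in $N$ in number and in size. Then

$$\Big\|\sum_lH_l^*H_l\Big\|+\Big\|\sum_lH_lH_l^*\Big\|\prec y\quad\Longrightarrow\quad\Big\|\sum_l\epsilon_lH_l\Big\|^2\prec y . \tag{4}$$

This follows from the noncommutative Burkholder inequality [13]. For $m\geq2$, in the norm $(E\operatorname{tr}|\cdot|^m)^{1/m}$, that inequality bounds a martingale by $C_m$ times the sum of three terms: the norms of its two conditional square functions, and the $\ell^m$ sum of the norms of its increments. Passing to operator norms costs a factor $N^{C/m}$, and $m$ is arbitrary.

Let $z'_j(t)$ be further independent standard normal variables, which we include in the filtration. We write $E'$ for integration over them alone, and put $\omega_j(t)=z_j(t)+\sqrt{-1}\,z'_j(t)$. By rotation invariance, $E\,\omega_j(t)^r=0$ for every $r\ge1$.

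A real $T\times N$ matrix $X$ is *admissible* if its rows are predictable and $|Xe_i|^2\le C\delta$ for every $i$. We then set

$$\zeta^X_{ji}(t)=\sum_{s\le t}X_{si}\,\omega_j(s),\qquad S^X_{d,j}=\sum_i\zeta_{ji}^X(T)^d .$$

By (4), $\zeta^X_{ji}(t)\prec\sqrt\delta$. The binomial formula gives

$$S_{d,j}^X=\sum_{r=1}^d\binom dr\sum_{t}\omega_j(t)^r\sum_i\zeta_{ji}^X(t-1)^{d-r}X_{ti}^r . \tag{5}$$

More generally, take a polynomial without constant term in the $\zeta^X_{ji}(t)$, for fixed $j$ and one or several admissible matrices. It is a martingale whose increments are predictable combinations of the $\omega_j(t)^r$, $r\ge1$. **Such martingales are orthogonal for different values of $j$.**

**Lemma 3.1.** *Let $X$ be admissible, $d\ge2$ and $1\le r\le d$. There is $Y\prec1$ such that, simultaneously for all $\mathcal B\subset\{1,\dots,N\}$,*

$$\sum_t\Big|\sum_{i\in\mathcal B}\zeta_{ji}^X(t-1)^{d-r}X_{ti}^r\Big|^2\le Y\,\|X\|^2\,|\mathcal B|\,\delta^{d-1}.$$

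*In particular, if $\|X\|\le M$ for a deterministic $M$, then $S^X_{d,j}\prec M(N\delta^{d-1})^{1/2}$. The bounds depend on $X$ only through the constant in the definition of admissibility.*

*Proof.* For $r\ge2$, the Cauchy–Schwarz inequality bounds the term of index $t$ by

$$\|X\|^2\sum_{i\in\mathcal B}|\zeta_{ji}^X(t-1)|^{2(d-r)}X_{ti}^{2(r-1)} ,$$

and it remains to sum over $t$.

For $r=1$ we use the Rademacher–Menshov argument. Let $v_i(I)$ be the increment of the martingale $(\zeta_{ji}^X)^{d-1}$ over a dyadic interval $I\subset\,]0,T]$. Each $]0,t-1]$ is a disjoint union of at most $1+\log_2T$ such intervals. The left side is therefore at most

$$(1+\log_2T)\sum_I\sum_t\Big|\sum_{i\in\mathcal B}v_i(I)X_{ti}\Big|^2\le(1+\log_2T)\,\|X\|^2\sum_{i\in\mathcal B}\sum_I|v_i(I)|^2 .$$

Burkholder's square function inequality, applied to each dyadic generation, gives $\sum_I|v_i(I)|^2\prec\delta^{d-1}$. The bound on $S^X_{d,j}$ follows from (4) and (5). □

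### 3.2. An Edgeworth expansion

For $\zeta\in\mathbb C^N$, let $\mathcal E(\zeta)=\sum_{d=3}^{d_0}\frac{\kappa_d}{d!}\sum_i\zeta_i^d$. Put $\mathcal E_j=\sum_{d=3}^{d_0}\frac{\kappa_d}{d!}S^A_{d,j}$ and $P_4(y)=\sum_{m=0}^4y^m/m!$.

**Proposition 3.2.** *Under (2), $E\,|r_j-E'P_4(\mathcal E_j)|\prec N^{-5/4}$.*

*Proof.* Condition on $x(0)$ and on the $z_i$, $i\ne j$. Then $c(t)$ and $b_t$ are functions of the coordinates of $y=u_j$ before time $t$, and $y$ has density $\phi_\Sigma(y-c)$. For a measurable $\psi$ with $|\psi|\le1$, define on $\mathbb R^N$

$$\Lambda(\mathbf v)=\int\psi(y)\,\phi_{\Sigma_0}(y-c-b\mathbf v)\,dy .$$

Let $G$ be standard normal in $\mathbb R^N$. For $0\le s\le1$, let $L^{(s)}$ be the Cholesky factor of $\Sigma_s=\Sigma_0+sbb^\top$. Put $X=(L^{(s)})^{-1}b$ and $z=(L^{(s)})^{-1}(y-c-b\mathbf v)$. For fixed $y$, averaging $\phi_{\Sigma_0}(y-c-b\mathbf v-\sqrt s\,bG)$ over $G$ gives $\phi_{\Sigma_s}(y-c-b\mathbf v)$. Furthermore,

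$$\frac{\phi_{\Sigma_s}(y-c-b\mathbf v-b\mathbf v')}{\phi_{\Sigma_s}(y-c-b\mathbf v)}=e^{z\cdot X\mathbf v'-|X\mathbf v'|^2/2}=E'e^{\mathbf v'\cdot\zeta},\qquad \zeta=X^\top(z+\sqrt{-1}\,z').$$

Differentiating in $\mathbf v'$, we get for every polynomial $q$

$$E\big[(q(\partial)\Lambda)(\mathbf v+\sqrt s\,G)\big]=\int\psi(y)\,E'q(\zeta)\,\phi_{\Sigma_s}(y-c-b\mathbf v)\,dy . \tag{6}$$

The last factor is a probability density in $y$, because it is a product of conditional gaussian densities. Under it, $z$ is standard normal, $X$ is admissible, and $\|X\|\le s^{-1/2}$. So Lemma 3.1 applies to the right side of (6), uniformly in $\mathbf v$, $s$ and the conditioning. Taking $s=0$ shows that all derivatives of $\Lambda$ are bounded.

We now use the cumulant expansion ([14], Proposition 3.1). For a function $\varphi$ with bounded derivatives,

$$E[w\varphi(w)]=\sum_{d=1}^{d_0}\frac{\kappa_d}{(d-1)!}E\varphi^{(d-1)}(w)+O\big(E|w|^{d_0+1}\sup|\varphi^{(d_0)}|\big).$$

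Let $\mathbf w_\rho=\rho\mathbf w+\sqrt{1-\rho^2}\,G$ and $\mathcal E^\rho(\zeta)=\mathcal E(\rho\zeta)$, and let a dot denote the derivative in $\rho$. Combined with gaussian integration by parts, the expansion gives, for $H$ with bounded derivatives,

$$\frac d{d\rho}EH(\mathbf w_\rho)=E\big[(\dot{\mathcal E}^\rho(\partial)H)(\mathbf w_\rho)\big]+O\Big(NE|w|^{d_0+1}\max_i\sup|\partial_i^{d_0+1}H|\Big).$$

Consider

$$\Psi(\rho)=E\big[\big(P_4(\mathcal E-\mathcal E^\rho)(\partial)\Lambda\big)(\mathbf w_\rho)\big].$$

By (1) and (6), $\Psi(1)-\Psi(0)$ is the conditional expectation of $\psi(u_j)\,(r_j-E'P_4(\mathcal E_j))$. Since $P_4(y)-P_4'(y)=y^4/24$,

$$\Psi'(\rho)=\tfrac1{24}E\big[\big(((\mathcal E-\mathcal E^\rho)^4\dot{\mathcal E}^\rho)(\partial)\Lambda\big)(\mathbf w_\rho)\big]+\text{remainder}.$$

For the remainder, we use (6) with $s=0$. There $\zeta_i\prec\sqrt\delta$, so $(\mathcal E-\mathcal E^\rho)(\zeta)\prec1$ by (3). By (2), the remainder is $\prec N^{-2}$.

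For the main term, we use (6) with $s=1-\rho^2$ and $\mathbf v=\rho\mathbf w$. Lemma 3.1 and (3) give $\kappa_d\sum_i\zeta_i^d\prec s^{-1/2}N^{-1/4}$. The main term is thus $\prec(1-\rho)^4s^{-5/2}N^{-5/4}\le N^{-5/4}$. We conclude by integrating in $\rho$ and taking the supremum over $\psi$. □

## 4. The gaussian network over long times

In this section and in subsections 5.1 and 5.2, we assume (S) and work in a critical regime.

### 4.1. The mean-field equations and the innovations

Cessac [5] observed that the stationary mean-field potential is the sum of a frozen variable and a white noise. We need a version of this fact for the finite network, on a time interval which grows with $N$.

**Lemma 4.1.** *Let $\varphi:\mathbb R^3\to\mathbb R$ be bounded and Lipschitz. Then*

$$\sup\Big|\frac1N\sum_i\varphi(y+\ell\cdot z_i,\ y'+\ell'\cdot z_i,\ s)-E\varphi(y+\ell\cdot z_1,\ y'+\ell'\cdot z_1,\ s)\Big|\prec\sqrt\delta ,$$

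*where the supremum is over $y,y',s\in\mathbb R$ and $\ell,\ell'\in\mathbb R^T$ of norm at most $C$.*

*Proof.* The parameter set has an $N^{-2}$-net of cardinality $N^{CT}$. Hoeffding's inequality and a union bound give the estimate on the net. The approximation error is at most $CN^{-2}(1+\max_i|z_i|)$. □

We have $u_i(t)=c(t)+L_t\cdot z_i$, with $c(t)$ and $|L_t|^2=\Sigma_{tt}$ bounded. Since the lemma is uniform, it applies to these random parameters.

**Proposition 4.2.** *There are $a_1>0$ and a random variable $\alpha\prec\sqrt\delta$ such that, with $\alpha_t=\alpha+e^{-a_1t}$, for all $s<t\le T$ in the second bound and all $t\le T$ in the others,*

$$|c(t)-\mu|+|\Sigma_{tt}-\nu|\le C\alpha_t,\qquad|\Sigma_{ts}-\Delta|\le C\alpha_s,\qquad L_{tt}^2\ge v-C\alpha_t .$$

*Proof.* We enlarge $\alpha$ and decrease $a_1$ finitely many times. All the quantities involved are bounded. Hence an inequality with error $C\alpha_t$ only has to be checked when $\alpha_t$ is below a fixed small constant.

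By Lemma 4.1, and Hoeffding's inequality for $x(0)$, the sequence $(c(t),\Sigma_{tt})$ follows the recursion in (S) with an error at most $\alpha$ at each step, including the initial one. If $\alpha$ is small, after a fixed number of steps it enters a ball around $(\mu,\nu)$ on which $F$ contracts a suitable norm, and it stays there. This proves the first bound.

By convexity, the slopes of the chords of $\Phi$ issued from $\Delta$ lie in $[0,\varrho]$, where $\varrho=1-\sigma^2/v<1$. Also, $E[f(U)f(U')]$ is a Lipschitz function of the mean and covariance of the gaussian pair $(U,U')$, on bounded sets where the covariance is at least $\sigma^2I/2$. Since $\Sigma\ge\sigma^2I$ and $\Sigma_{ts}\ge0$, Lemma 4.1 gives

$$|\Sigma_{t+1,s+1}-\Delta|\le\varrho\,|\Sigma_{ts}-\Delta|+C\alpha_s .$$

The second bound follows by iteration.

For the third, put $\pi_t=\Sigma_{tt}-L_{tt}^2\in[0,\Sigma_{tt}-\sigma^2]$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of $x(0),\dots,x(t-1)$. The number $L_{t+1,t+1}^2$ is the minimum of $y^\top\Sigma y$ over the vectors $y$ supported on $[1,t+1]$ with $y_{t+1}=1$. Therefore

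$$L_{t+1,t+1}^2\ge\sigma^2+\frac{J^2}N|\Pi x(t)|^2 .$$

Given $\mathcal F_{t-1}$, the $x_i(t)$ are independent, and $\operatorname{tr}(I-\Pi)\le T$. So

$$E\big[|\Pi x(t)|^2\,\big|\,\mathcal F_{t-1}\big]\ge\sum_i\operatorname{Var}(x_i(t)\mid\mathcal F_{t-1})-T .$$

Moreover, $|\Pi x(t)|^2/N$ is a $CN^{-1/2}$-Lipschitz function of $(z_i(t))_i$. Its deviation from its conditional mean is thus $\prec N^{-1/2}$.

By Lemma 4.1, the average of the conditional variances is within $\alpha$ of $Ef^2(U)-E[f(U)f(U')]$. Here $U$ and $U'$ have mean $c(t)$, variance $\Sigma_{tt}$ and covariance $\pi_t$. Subtracting the resulting lower bound for $L_{t+1,t+1}^2$ from $\Sigma_{t+1,t+1}$, we find $\pi_{t+1}\le\Phi(\pi_t)+C\alpha_t$ for small $\alpha_t$. Consequently

$$(\pi_{t+1}-\Delta)_+\le\varrho\,(\pi_t-\Delta)_++C\alpha_t ,$$

and another iteration ends the proof. □

### 4.2. An approximation of $A$ with independent entries

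Let $n=\lceil\sqrt T\,\rceil$. We estimate the frozen part of the potential by $g_i=\frac1n\sum_{s\le n}u_i(s)$. With $\tilde f(g)=Ef(g+\sqrt v\,h)$, define

$$\xi_i(t)=\frac J{\sqrt v}\Big(f\big(g_i+\sqrt v\,z_i(t-1)\big)-\tilde f(g_i)\Big)\quad\text{for }n+2\le t\le T,$$

and $\xi_i(t)=0$ for $t\le n+1$. Let $\bar A$ be the matrix with columns $\bar a_i=\xi_i/\sqrt N$, and let $D=A-\bar A$.

Given $\mathcal F_n$, the $\xi_i(t)$ with $t\ge n+2$ are independent, centered and bounded, with variance $\gamma_i=\gamma(g_i)$. Thus $\bar A$ is admissible, and $\|\bar A\|\prec1$ by (4).

**Proposition 4.3.** *For each $r$, $\frac1N\sum_i\gamma_i^r\to\Gamma_r$ in probability. Moreover, there is $Y\prec1$ such that, for all $\mathcal B\subset\{1,\dots,N\}$,*

$$\sum_{i\in\mathcal B}|De_i|^2\le Y\,\varepsilon\,\delta\,(T+|\mathcal B|).$$

*Proof.* Write $g_i=\bar c+\ell\cdot z_i$, where $\bar c=\frac1n\sum_{s\le n}c(s)$ and $\ell=\frac1n\sum_{s\le n}L_s$. By Proposition 4.2, both $\bar c-\mu$ and $|\ell|^2-\Delta$ are $O(\alpha+1/n)$, and $\alpha+1/n\prec\varepsilon$. The first assertion follows from Lemma 4.1.

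Let $R=L-\sqrt v\,I-\mathbf 1\ell^\top$, so that

$$u_i=g_i\mathbf 1+\sqrt v\,z_i+(c-\bar c\mathbf 1)+Rz_i .$$

For $t>n$,

$$|L_t-\ell|^2=\Sigma_{tt}-\frac2n\sum_{s\le n}\Sigma_{ts}+|\ell|^2=v+O(\alpha+1/n).$$

The lower bound on $L_{tt}$ then gives

$$|R_t|^2=|L_t-\ell|^2-2\sqrt v\,L_{tt}+v\le C(\alpha+1/n).$$

The first $n$ rows of $R$ are bounded, and $n\le CT\varepsilon$. Hence $\|R\|_F^2\prec T\varepsilon$. Similarly, $|c-\bar c\mathbf 1|^2\prec T\varepsilon$.

Next let $m(t)=\frac1N\sum_ix_i(t-1)$. We have $|L^{-1}m|=|A\mathbf 1|/(J\sqrt N)\le1/J$. Also $|m(t)-m_\infty|\le C\alpha_t$, where $m_\infty=Ef(\mu+\sqrt\nu\,h)>0$. Therefore

$$|L^{-1}\mathbf 1|^2\le C(1+T\alpha^2)\prec T\varepsilon .$$

It follows that $M=\sqrt v\,L^{-1}-I=-L^{-1}(R+\mathbf 1\ell^\top)$ satisfies $\|M\|_F^2\prec T\varepsilon$.

Since $f$ is bounded and Lipschitz,

$$\sqrt N\,be_i=J\tilde f(g_i)\mathbf 1+\sqrt v\,\xi_i+\rho_i,\qquad|\rho_i|^2\le C\big(n+|c-\bar c\mathbf 1|^2+|Rz_i|^2\big).$$

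Thus $\sqrt N\,De_i=J\tilde f(g_i)L^{-1}\mathbf 1+M\xi_i+L^{-1}\rho_i$.

Let $Z_{\mathcal B}$ and $\Xi_{\mathcal B}$ be the matrices with columns $z_i$ and $\xi_i$, $i\in\mathcal B$. For some $Y'\prec1$ and all $\mathcal B$, we obtain

$$N\sum_{i\in\mathcal B}|De_i|^2\le Y'\,T\varepsilon\,\big(|\mathcal B|+\|Z_{\mathcal B}\|^2+\|\Xi_{\mathcal B}\|^2\big).$$

A $T\times l$ matrix with independent, centered, uniformly subgaussian entries has norm at most $C(\sqrt T+\sqrt l+y)$, except with probability $2e^{-y^2}$ ([18], Theorem 4.4.5). There are at most $N^l$ sets of size $l$. Conditioning on $\mathcal F_n$ for the second matrix, we deduce

$$\max_{\mathcal B}\frac{\|Z_{\mathcal B}\|^2+\|\Xi_{\mathcal B}\|^2}{T+|\mathcal B|}\prec1 .\qquad\square$$

## 5. Convergence of the likelihood ratio for general couplings

### 5.1. Replacing $A$ by $\bar A$

Lemma 3.1 gives $\sum_jE|S^A_{d,j}|^2\prec N^2\delta^{d-1}$. The true order for $d=k$ is smaller by a factor $\varepsilon^2$. The next proposition gains more than this factor for the difference between $A$ and $\bar A$.

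**Proposition 5.1.** *For $d\ge4$,*

$$\sum_jE\big|S^A_{d,j}-S^{\bar A}_{d,j}\big|^2\prec N^2\delta^{d-1}\varepsilon^{9/4}.$$

*For $d=3$, the same bound holds with $\varepsilon^{3/4}$ in place of $\varepsilon^{9/4}$.*

We first stop the columns of $D$ that become too large. Put $\eta=\varepsilon^{3/4}$, so that $\delta+1/T\le\eta^2$ for large $N$. Define

$$\hat D_{ti}=D_{ti}\,1\Big\{\sum_{s\le t}D_{si}^2\le\eta\delta\Big\},\qquad\hat A=\bar A+\hat D .$$

These matrices are admissible. In each column, $\hat D$ keeps an initial segment of $D$. Split this segment into dyadic intervals of distinct lengths. For a given length, the entries kept form blocks with disjoint rows and disjoint columns. Hence $\|\hat D\|\le(1+\log_2T)\|D\|\prec1$, and $\|\hat A\|\prec1$.

The matrices $A$ and $\hat A$ differ only in the columns of $\mathcal B=\{i:|De_i|^2>\eta\delta\}$. Proposition 4.3 gives $|\mathcal B|\le Y\varepsilon^{1/4}(T+|\mathcal B|)$. The event $Y\varepsilon^{1/4}>1/2$ has probability smaller than any power of $N$, so $|\mathcal B|\prec T\varepsilon^{1/4}$. By (5) and Lemma 3.1,

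$$\sum_jE\big|S^A_{d,j}-S^{\hat A}_{d,j}\big|^2\prec NT\varepsilon^{1/4}\delta^{d-1}\le N^2\delta^{d-1}\varepsilon^{9/4}. \tag{7}$$

It remains to compare $\hat A$ with $\bar A$. We use Schur's inequality $\|X\circ X'\|\le\|X\|\max_i|X'e_i|$. Together with $|\bar A_{ti}|\le CN^{-1/2}$ and $|\hat De_i|^2\le\eta\delta$, it gives

$$\sum_t\hat A_{ti}^{2r}\le C(\eta\delta)^r\ \ (r\ge2),\qquad\|\hat A^{\circ r}\|^2\prec(\eta\delta)^{r-1}\ \ (r\ge3),\qquad\|\hat A^{\circ2}-\bar A^{\circ2}\|^2\prec\eta\delta . \tag{8}$$

Let $V_m(t)$ be the $N\times N$ matrix with entries $\zeta_{ji}^{\hat A}(t)^m$, so that $V_0=\mathbf 1\mathbf 1^\top$. Write $\omega(t)=(\omega_j(t))_j$ and $\boldsymbol\gamma=(\gamma_i)_i$, and set

$$y(t)=\frac1N\sum_{n+2\le s\le t}\omega(s)^2 .$$

Then $|y(t)|^2\prec\delta$.

**Lemma 5.2.** *Uniformly in $t$,*

$$\|V_1(t)\|^2\prec N,\qquad\|V_2(t)-y(t)\boldsymbol\gamma^\top\|^2\prec N\delta\eta,\qquad\|V_m(t)\|^2\prec N\delta^{m-1}\eta^2\quad(m\ge3).$$

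*In particular, $\|V_m(t)\|^2\prec N\delta^{m-1}$ for every $m\ge1$. The same bounds hold for the matrices $\bar V_m$ built from $\bar A$.*

*Proof.* The case of $\bar V_m$ is the same argument with $\hat D=0$. Let $\Omega$ be the matrix with rows $\omega(t)$. By (4), $\|\Omega\|^2$ and $\|\Omega^{\circ2}\|^2$ are $\prec N$. Since $V_1(t)=\sum_{s\le t}\omega(s)\hat A_s^\top$, the first bound follows.

We proceed by induction on $m$, using

$$V_m(t)-V_m(t-1)=\sum_{r=1}^m\binom mr\operatorname{diag}(\omega(t)^r)\,V_{m-r}(t-1)\operatorname{diag}(\hat A_t^r). \tag{9}$$

Given matrices $U(t)$ and a $T\times N$ matrix $X$, stack vertically the matrices $U(t)\operatorname{diag}(X_t)$, $t\le T$. Let $K(U,X)$ be the squared operator norm of the result. Applying the stacked matrix to a vector shows that

$$K(U,X)\le\max_t\|U(t)\|^2\,\max_i|Xe_i|^2 . \tag{10}$$

In the same way, if $U(t)=q(t)q_0^\top$ and $q_0$ has bounded coordinates, then

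$$K(U,X)\le C\max_t|q(t)|^2\,\|X\|^2 . \tag{11}$$

Write $K_l(X)$ for $K(U,X)$ when $U(t)=V_l(t-1)$.

Sum the term of index $r$ in (9) over time, and apply (4) with one increment for each pair $(t,j)$. The first norm in (4) is at most $CK_{m-r}(\hat A^{\circ r})$. The second is at most

$$C\max_j\sum_{t,i}|\zeta_{ji}^{\hat A}(t-1)|^{2(m-r)}\hat A_{ti}^{2r}\prec N\delta^m\le N\delta^{m-1}\eta^2 .$$

So only the first norm has to be estimated. For $r=1$, it is at most $C(K_{m-1}(\bar A)+K_{m-1}(\hat D))$.

*The contribution of $\bar A$.* Let $l=m-1$. We claim that

$$K_1(\bar A)\prec N\delta\eta,\qquad K_l(\bar A)\prec N\delta^l\eta^2\quad(l\ge2). \tag{12}$$

First replace $V_l(t-1)$ by $V_l(t-2)$. The stacked matrix becomes

$$N^{-1/2}\sum_{t,i}\xi_i(t)\,\big(e_t\otimes V_l(t-2)e_i\big)\,e_i^\top .$$

Given $\mathcal F_{t-2}$, the $\xi_i(t)$ are independent and centered, so (4) applies. The squared norm is $\prec T\delta^l+\delta^{l-1}=N\delta^l\varepsilon^2$.

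By (9), the error made in this replacement is a combination of terms with

$$U(t)=\operatorname{diag}(\omega(t-1)^r)\,V_{l-r}(t-2),\qquad X_{ti}=\hat A_{t-1,i}^r\,\bar A_{ti},\qquad1\le r\le l .$$

There are three cases.

- If $r<l$, then (10) gives $K(U,X)\prec N\delta^{l-r-1}\cdot\delta^r/N=\delta^{l-1}$.
- If $r=l\ge2$, Schur's inequality gives $\|X\|^2\prec\delta^{l-1}/N$, and (11) gives the same bound.
- If $r=l=1$, we split $\hat A=\bar A+\hat D$. The matrix $(\bar A_{t-1,i}\bar A_{ti})$ has squared norm $\prec1/N$ by (4). The matrix $(\hat D_{t-1,i}\bar A_{ti})$ has squared norm $\prec\eta\delta$ by Schur's inequality. So (11) gives $K(U,X)\prec N\delta\eta$.

This proves (12).

*The case $m=2$.* For $r=1$, we use (12) and the bound $K_1(\hat D)\prec N\delta\eta$ given by (10). The term $r=2$ sums to $\sum_{s\le t}\omega(s)^2(\hat A_s^2)^\top$. By (4), the matrix $(\bar A_{si}^2-\gamma_i/N)_{s\ge n+2}$ has squared norm $\prec1/N$. By (8), this sum therefore differs from $y(t)\boldsymbol\gamma^\top$ by a matrix of squared norm $\prec N\delta\eta$.

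*The case $m\ge3$.* For $r=m$, (8) and (11) give the bound $N(\eta\delta)^{m-1}$. For $2\le r<m$, (8) and (10) give $N\delta^{m-r-1}(\eta\delta)^r$. For $r=1$, in view of (12), only $K_{m-1}(\hat D)$ remains. If $m\ge4$, (10) and the induction hypothesis suffice. If $m=3$, we apply (10) to $V_2-y\boldsymbol\gamma^\top$ and (11) to $y\boldsymbol\gamma^\top$. This gives

$$K_2(\hat D)\prec N\delta\eta\cdot\eta\delta+\delta\le2N\delta^2\eta^2 .\qquad\square$$

*Proof of Proposition 5.1.* By (5),

$$\sum_jE\big|S^{\hat A}_{d,j}-S^{\bar A}_{d,j}\big|^2\le C\sum_{r=1}^dI_r,\qquad I_r=E\sum_t\big|V_{d-r}(t-1)\hat A_t^r-\bar V_{d-r}(t-1)\bar A_t^r\big|^2 .$$

Let $d\ge4$. In view of (7), it suffices to show that $I_r\prec N^2\delta^{d-1}\eta^3$ for each $r$.

For $r=1$, write the vector in $I_1$ as $V_{d-1}\hat D_t+(V_{d-1}-\bar V_{d-1})\bar A_t$. By Lemma 5.2, the first part contributes $\prec N\delta^{d-2}\eta^2\cdot N\eta\delta$.

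For the second part, row $j$ of $(V_{d-1}-\bar V_{d-1})(t-1)$ is determined by $\mathcal F_{t-2}$ and $\omega_j(t-1)$. Given these, the $\bar A_{ti}$ with $i\ne j$ are independent and centered. All the $\bar A_{ti}$, including $\bar A_{tj}$, are $O(N^{-1/2})$. Moreover, $\zeta^{\hat D}_{ji}\prec\sqrt{\eta\delta}$, so the entries of the row have squared modulus $\prec\eta\delta^{d-1}$. The second part thus contributes $\prec NT\eta\delta^{d-1}\le N^2\delta^{d-1}\eta^3$.

For $r\ge3$, we bound the two vectors in $I_r$ separately, noting that (8) also holds for $\bar A$. If $r<d$, the bound is $N\delta^{d-r-1}\cdot N(\eta\delta)^r$. If $r=d$, it is $N^2(\eta\delta)^{d-1}$. Both are sufficient.

For $r=2$ and $d\ge5$, the same method gives $N\delta^{d-3}\eta^2\cdot N(\eta\delta)^2$. For $r=2$ and $d=4$, we subtract $y\boldsymbol\gamma^\top$ from $V_2$ and from $\bar V_2$. What is left contributes $\prec N\delta\eta\cdot N(\eta\delta)^2$. The common rank one part contributes at most the expectation of

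$$\max_t|y(t)|^2\,\big|(\hat A^{\circ2}-\bar A^{\circ2})\boldsymbol\gamma\big|^2\prec N\eta\delta^2\le N^2\delta^3\eta^3 .$$

For $d=3$, the same decompositions, with only $\|V_m\|^2\prec N\delta^{m-1}$, give $I_1\prec N^2\delta^2\eta$ and $I_2+I_3\prec N^2\delta^2\eta^2$. □

### 5.2. Proof of Theorems 2.1 and 2.2

For $i\ne i'$, Hoeffding's inequality gives $\bar a_i\cdot\bar a_{i'}\prec\sqrt T/N$. Hence

$$\sum_{i,i'}|\bar a_i\cdot\bar a_{i'}|^d\prec N\delta^{d-1}\big(\delta+T^{1-d/2}\big). \tag{13}$$

The term $i=j$ of $S^{\bar A}_{d,j}$ is $\prec\delta^{d/2}$. The other terms form a polynomial in $(\omega_j(t))_{t>n}$ whose coefficients are independent of these variables. Its conditional second moment is $2^dd!\sum_{i,i'\ne j}(\bar a_i\cdot\bar a_{i'})^d$. By gaussian hypercontractivity,

$$|S^{\bar A}_{3,j}|^2\prec N\delta^2\varepsilon,\qquad|S^{\bar A}_{d,j}|^2\prec N\delta^{d-1}\varepsilon^2\quad(d\ge4). \tag{14}$$

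Set $Y_j=\frac{\kappa_k}{k!}E'S^{\bar A}_{k,j}$. By (2) and (14), $Y_j\prec N^{-1/2}$.

**Lemma 5.3.** *With $s$ as in Theorem 2.1 or 2.2, $\sum_jY_j^2\to s^2$ in probability, and $\sum_jY_j$ converges in law to $\mathcal N(0,s^2)$.*

*Proof.* Define

$$s_N^2=\frac{\kappa_k^2N}{k!}\sum_{i,i'}(\bar a_i\cdot\bar a_{i'})^k=\frac{\kappa_k^2N}{k!}\Big|\sum_i\bar a_i^{\otimes k}\Big|^2 .$$

By (2) and (13), $s_N\prec1$. We first show that $s_N^2\to s^2$ in probability.

Since $|\xi_i|^2/T-\gamma_i\prec T^{-1/2}$, Proposition 4.3 gives

$$N\sum_i|\bar a_i|^{2k}=N^2\delta^k\,(\Gamma_k+o_P(1)).$$

If $k\ge5$, the terms $i\ne i'$ contribute $\prec N^2\delta^{k-1}T^{-3/2}\le CNT^{-5/2}$, which is negligible. If $k=4$, then for $i\ne i'$,

$$E\big[(\xi_i\cdot\xi_{i'})^4\,\big|\,\mathcal F_n\big]=T^2\big(3\gamma_i^2\gamma_{i'}^2+o(1)\big),\qquad E\big[(\xi_i\cdot\xi_{i'})^8\,\big|\,\mathcal F_n\big]\le CT^4 ,$$

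uniformly in $i,i'$. Terms attached to disjoint pairs are conditionally independent. By Chebyshev's inequality,

$$N\sum_{i\ne i'}(\bar a_i\cdot\bar a_{i'})^4=N\delta^2\,(3\Gamma_2^2+o_P(1)).$$

These limits give the stated values of $s^2$. In the diluted case we use $p\kappa_4\to3(1-p_\infty)$, which is checked in the appendix.

Each $Y_j$ is the terminal value of a martingale whose increment at time $t$ depends only on $\mathcal F_{t-1}$ and $z_j(t)$. Let $W_j$ denote either $Y_j^2$ or the sum of the squares of these increments. Burkholder's inequality gives $NW_j\prec1$.

Fix $j\ne j'$, and delete the columns $j$ and $j'$ of $\bar A$. By (3), this changes $Y_j$ and $Y_{j'}$ by martingales of size $\prec1/N$, and it changes $s_N$ by $O(N^{-1/2})$. So $NW_j-s_N^2$ and $NW_{j'}-s_N^2$ change by $\prec N^{-1/2}$.

After the deletion, condition on $\mathcal F_n$ and on the $z_i$, $i\ne j,j'$. The two variables are then independent. They are also centered, because for deterministic vectors $a,a'$,

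$$E\big[E'(a\cdot\omega_j)^k\;E'(a'\cdot\omega_j)^k\big]=k!\,(a\cdot a')^k .$$

It follows that $E(\sum_jW_j-s_N^2)^2\prec N^{-1/2}$. Hence $\sum_jW_j\to s^2$ in probability, for both choices of $W_j$.

Finally, order the increments of all the $Y_j$ lexicographically in $(t,j)$. They form a martingale difference array. Its largest term tends to $0$ in $L^2$, and its sum of squares tends to $s^2$ in probability. The martingale central limit theorem ([11], Theorem 3.2) concludes. □

Now put $q_j=P_4(\mathcal E_j)-1-\frac{\kappa_k}{k!}S^{\bar A}_{k,j}$. Proposition 5.1, together with (2) and (14), gives

$$\sum_jE\Big|\mathcal E_j-\frac{\kappa_k}{k!}S^{\bar A}_{k,j}\Big|^2\prec\varepsilon^{1/4},\qquad\sum_jE|\mathcal E_j|^2\prec1 .$$

Also $\mathcal E_j\prec N^{-1/4}$, by Lemma 3.1 and (3). So $\sum_jE|\mathcal E_j|^{2m}\prec N^{-1/2}$ for $m=2,3,4$. Therefore $\sum_jE|q_j|^2\to0$. The $q_j$ are orthogonal, so $\sum_jq_j\to0$ in $L^2$, and the same holds for $\sum_jE'q_j$.

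With Proposition 3.2, we obtain $r_j=1+Y_j+\tilde r_j$, where $\sum_j\tilde r_j$ and $\sum_j\tilde r_j^2$ tend to $0$ in probability. Since $\max_j|Y_j|\to0$ in probability, expanding the logarithm gives

$$\ln\frac{dQ^N}{dQ_0^N}=\sum_jY_j-\frac12\sum_jY_j^2+o_P(1). \tag{15}$$

By Lemma 5.3, property $L(s)$ holds.

The total variation distance is nondecreasing in $T$, because a shorter trajectory is a function of a longer one. Moreover, $s\to0$ as $\lambda\to0$ and $s\to\infty$ as $\lambda\to\infty$. This settles the cases $\lambda=0$ and $\lambda=\infty$. □

**Remark.** By Proposition 5.1, we may go back from $\bar A$ to $A$ in $\sum_jY_j$. If $He_k$ is the $k$-th monic Hermite polynomial, then in the critical regimes

$$\ln\frac{dQ^N}{dQ_0^N}=\frac{\kappa_k}{k!}\sum_{i,j}|a_i|^k\,He_k\Big(\frac{a_i\cdot z_j}{|a_i|}\Big)-\frac{s^2}2+o_P(1).$$

Here $a_i\cdot z_j$ is the posterior mean of $w_{ji}$ in the gaussian model. An asymptotically optimal test therefore estimates the couplings by ridge regression and computes a Hermite moment of the estimates.

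### 5.3. Proof of Theorem 2.3

Let $T$ be fixed, so that $S^A_{d,j}\prec N^{1-d/2}$. We now take

$$Y_j=\frac{\kappa_3}6E'S^A_{3,j}=\frac{\kappa_3}{6\sqrt N}\big\langle\Theta_N,\,E'\omega_j^{\otimes3}\big\rangle,\qquad\Theta_N=\frac1N\sum_i(\sqrt N\,a_i)^{\otimes3}.$$

The variables $q_j=P_4(\mathcal E_j)-1-\frac{\kappa_3}6S^A_{3,j}$ are orthogonal and $\prec1/N$.

For gaussian couplings and fixed $T$, the empirical measure of the trajectories converges in probability to the law of $\bar x$ ([15], Theorem 2.5). Hence $\Theta_N\to E\chi^{\otimes3}$. The tensors $E'\omega_j^{\otimes3}$ are i.i.d. and centered, and their dimension is fixed. The central limit theorem, the law of large numbers and Slutsky's lemma then give the conclusions of Lemma 5.3 with $s=s_T$. As before, (15) and $L(s_T)$ follow.

For the lower bound, note that $\chi_1=J\bar x(0)/\bar L_{11}>0$, and that $\sigma\le\bar L_{tt}\le C$ uniformly in $t$. For $t\ge2$,

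$$E\big[\chi_t^2\,\big|\,\bar x(0),\dots,\bar x(t-2)\big]\ge\frac{J^2}{\bar L_{tt}^2}\operatorname{Var}\big(\bar x(t-1)\,\big|\,\bar x(0),\dots,\bar x(t-2)\big).$$

The mean-field potentials are gaussian and independent of $\bar x(0)$. So the last variance equals $\operatorname{Var}_hf(G+\bar L_{t-1,t-1}h)$, where $G$ is gaussian, independent of $\bar x(0)$, with bounded mean and variance. By compactness, its expectation is bounded below by a positive constant independent of $t$. Thus $\inf_tE[\chi_1\chi_t^2]>0$, which gives $\inf_Ts_T^2/T>0$. The last assertion follows by monotonicity in $T$. □

## 6. Appendix: about condition (S) and the cumulant bounds

We first check (S) for $f=(1+\tanh)/2$ and $\bar J=\bar\theta=0$, with arbitrary $J>0$, $\sigma>0$, $\tau$ and $\mu_0$. The first component of $F$ vanishes. The second reduces to

$$F_2(y)=\sigma^2+\tau^2+\tfrac{J^2}4\big(1+E\tanh^2(\sqrt y\,h)\big),$$

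which is increasing and bounded. Since $|u\tanh'u|\le|\tanh u|$, we have $yF_2'(y)<F_2(y)$. Hence $F_2(y)/y$ is strictly decreasing. So $F_2$ has a unique fixed point $\nu$, it attracts every orbit, and $0\le F_2'(\nu)<1$. Condition (S) is open in the parameters, so it persists for small $\bar J$ and $\bar\theta$.

We next check (2) in the three situations.

1) In Theorem 2.1, $N^2\delta^k$ is of order $1$ and $\varepsilon^2$ is of order $\delta$. Thus $\beta_d=0$ for $3\le d<k$, and $\beta_d^2\le C\delta^{d-k-1}/N$ for $d\ge k$. The last bound in (2) holds for $d_0$ large. Uniform couplings have $\kappa_4=-6/5$ and symmetric two-valued couplings have $\kappa_4=-2$, so $k=4$ for both.

2) In Theorem 2.2, let $m=\bar J/(J\sqrt N)$, so that $m^2/p\to0$. If $\iota$ is the Bernoulli variable, then

$$w=\iota\Big(\frac mp+h\sqrt{\frac1p-\frac{m^2(1-p)}{p^2}}\Big)-m .$$

A direct computation gives

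$$E|w|^d\le C_d\,p^{1-d/2}\ \ (d\ge2),\qquad|\kappa_3|\le\frac C{p\sqrt N},\qquad p\kappa_4\to3(1-p_\infty).$$

Here $\delta/p$ is of order $N^{-1/2}$ and $\varepsilon^2$ is of order $1/T$. Hence $\beta_3^2\le C/N$, and $\beta_d^2\le CpN^{(3-d)/2}$ for $d\ge4$. Also $E|w|^d\delta^{d/2}\le CN^{-d/4}$. This gives (2) with $d_0=11$.

3) In Theorem 2.3 with fixed $T$, $\varepsilon$ is of order $1$ and $\beta_d\le CN^{1-d/2}$. This gives (2) with $d_0=5$.

## 7. Conclusion and perspectives

Under (S), couplings with a fixed law, finite moments and no skewness produce a trajectory that cannot be distinguished from that of a gaussian network for a polynomially long time. The first non-gaussian cumulant fixes the exponent, and the stationary solution of the mean-field equations fixes the limiting distance. A diluted network with $K\geq N^{1/2+a}$ inputs per neuron looks fully connected during any recording much shorter than $K/\sqrt N$.

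Our results concern the averaged law of the entire trajectory. Separation beyond the horizon does not mean that the mean-field equations fail there. We have not determined the horizon for $k\ge4$ when (S) fails, for instance when the mean activity oscillates. Networks without noise, in continuous time, or with at most about $\sqrt N$ inputs per neuron are not covered either.
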